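# The Critical Outlier Probability in Robust Kalman Filtering and Smoothing

Claude

*Autonomous unpublished manuscript*

***Abstract*—How often can sensors report arbitrary values before the state of a linear system can no longer be estimated? We answer this question for time-invariant systems whose sensors are corrupted independently at each time, without the estimator being told when. For Gaussian process noise, and for classes of process noise defined by a power-law tail bound, we give an explicit necessary and sufficient condition for a filter with bounded error moments to exist. With Gaussian process noise, outliers of probability $p<1/2$ have the same effect on mean square stability as known packet losses of probability $2\sqrt{p(1-p)}$. Sufficiently heavy tails in the dynamics lower the critical probability of an exponentially unstable system. The limit is attained by a filter that processes $N$ time points in $O(N\log^2N)$ arithmetic operations, with a large model-dependent constant. For detectable systems with Gaussian noise, the convex ℓ₁-Laplace smoother attains the limit precisely when the dynamics have no exponentially growing mode.**

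***Index Terms*—Intermittent observations, Kalman filtering, Kalman smoothing, robust statistics, secure estimation.**

## I. Introduction

The Kalman filter has bounded mean square error for every detectable linear time-invariant system with the usual noise assumptions. A robust filter should retain this property when some measurements are replaced by outliers. Aravkin, Bell, Burke, and Pillonetto [1] proposed a smoother with an ℓ₁ penalty on the measurement residuals. It performed well in experiments with up to thirty percent contamination, and they suggested robustness to noise in the dynamics as a further extension. Their work raises three questions. How much contamination can any method withstand? How does the answer change when the dynamics also have heavy tails? When does the ℓ₁-Laplace smoother reach the limit?

For measurements that are known to be missing, the first question is well understood. Sinopoli et al. [17] found that there is a critical loss probability. Mo and Sinopoli [11] computed it for nondegenerate systems, and Park and Sahai [13] computed it in general in terms of eigenvalue cycles. Sahai and Mitter [15] related stability over noisy channels to error exponents. Their setting includes an encoder, which is not available here.

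Work on undetected outliers has mostly addressed other questions. Classical robust filters approximate conditional means or minimax updates [10], [16]. Methods for outliers in both the dynamics and the measurements appear in [2], [5], and [14]. In secure estimation, a fixed set of $s$ sensors is attacked, and this is as harmful as removing $2s$ sensors [6], [12]. Recent moving horizon guarantees limit the number of outliers in each window [19]. Chen, Koehler, Moitra, and Yau [3] use the contamination model adopted here, with random times and arbitrary values. They obtain excess risk bounds from a sum-of-squares relaxation when the powers of the transition matrix are bounded. To our knowledge, the stability threshold for this model has not been determined.

We determine it for every linear time-invariant system, including the case of equality. Suppose, for example, that there is one sensor, the system is detectable with spectral radius $\lambda\ge1$, and no ratio of distinct eigenvalues is a root of unity. With Gaussian process noise, bounded mean square error is possible if and only if

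$$p<\tfrac12\left(1-\sqrt{1-\lambda^{-4}}\right).$$

If the process noise is only known to have tails of order $s^{-\alpha}$, with $\alpha>2$, the condition becomes $p<1/2$ and

$$\lambda^2\left[p^\theta(1-p)^{1-\theta}+p^{1-\theta}(1-p)^\theta\right]<1,\qquad \theta=\max\{1/2,\,2/\alpha\}.$$

The dependence on $\alpha$ arises because the filter must wait to distinguish a real jump from a run of outliers, and the error grows while it waits.

The proofs use several established ideas. The exponents are those of Chernoff [4], and the use of clipped scores in testing goes back to Huber [8]. Our modes are a form of the eigenvalue cycles of [13]. The filter passes reliabilities from an inner stage to an outer stage, as in Forney's decoder [7], and it selects a window length by Lepskii's method [9].

Section II gives the model and the results. Section III proves necessity. Sections IV and V construct the filter. Section VI analyzes the ℓ₁-Laplace smoother, and Section VII gives examples.

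## II. Contaminated Measurement Model and Main Results

Let $x_0=0$ and, for $k\ge1$ and $j=1,\ldots,J$,

$$\begin{aligned}x_k&=Gx_{k-1}+w_k,\\ z_{j,k}&=H_jx_k+v_{j,k}+\chi_{j,k}\,o_{j,k}.\end{aligned}\tag{1}$$

Here $x_k\in\mathbf R^n$, each sensor may be vector valued, and $H$ and $v_k$ denote the stacked $H_j$ and $v_{j,k}$. The sequences $\{w_k\}$ and $\{v_k\}$ are each i.i.d. The indicators $\chi_{j,k}$ are independent Bernoulli variables with means $p_j\in(0,1)$. These three families are mutually independent.

The outlier values $o_{j,k}$ are arbitrary. They may depend on all past and future variables and on additional randomness. The estimator knows $G$, $H_j$, and $p_j$, and it observes only $z$.

We call a pair $(j,k)$ a *slot*. We write $|\cdot|$ for the maximum norm and $\|\cdot\|_1$ for the ℓ₁ norm. Positive constants $c,C$ may change from line to line. They never depend on $N$, on window lengths, or on the outlier values.

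An estimator with lag $\ell\ge0$ computes $\hat x_{N-\ell}$ from the data up to time $N$. A filter has lag zero. The estimator is *$r$-stable* if

$$\sup_{N>\ell}\ \sup_o\ \mathbf E|\hat x_{N-\ell}-x_{N-\ell}|^r<\infty .$$

Let $L$ be the least positive integer such that $(\mu/\mu')^L=1$ whenever $\mu,\mu'$ are nonzero eigenvalues of $G$ whose ratio is a root of unity. A *mode* is a complex eigenvector $\xi$ of $G^L$ whose eigenvalue has modulus $\lambda(\xi)^L$ with $\lambda(\xi)\ge1$. The fraction of times at which sensor $j$ sees this mode is

$$\nu_j(\xi)=\frac1L\,\#\{0\le k<L: H_jG^k\xi\ne0\}.$$

For $0<\theta<1$, define

$$q_\theta(p)=\begin{cases}p^\theta(1-p)^{1-\theta}+p^{1-\theta}(1-p)^\theta,&p<1/2,\\ 1,&p\ge1/2,\end{cases}$$

$$\Lambda(r,\theta)=\max_\xi\ \lambda(\xi)^r\prod_{j=1}^J q_\theta(p_j)^{\nu_j(\xi)}.\tag{2}$$

Only finitely many values occur in this maximum. If there are no modes, set $\Lambda=0$.

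*Theorem 2.1:* Let $0<r<\alpha<\infty$ and $\theta=\max\{1/2,r/\alpha\}$.

(i) Suppose $\Lambda(r,\theta)<1$. For every $M>0$ and every law of $v_k$, there is a filter that is $r$-stable, uniformly over all laws of $w_k$ satisfying

$$\mathbf P(|w_k|>s)\le Ms^{-\alpha}\qquad(s>0).\tag{3}$$

It computes its first $N$ estimates in $O(N\log^2N)$ real arithmetic operations and comparisons.

(ii) Suppose $\Lambda(r,\theta)\ge1$. There is a law of $w_k$ satisfying (3) for some $M$ such that no estimator with fixed lag is $r$-stable, whatever the law of $v_k$. If $\alpha\ge2r$, every nonsingular Gaussian law has this property.

In particular, for nonsingular Gaussian process noise, an $r$-stable filter exists if and only if $\Lambda(r,1/2)<1$. The theorem requires no moments of the measurement noise.

Given positive definite matrices $Q$ and $R_j$, the ℓ₁-Laplace smoother of [1] is the unique minimizer $\{\hat x_{k|N}\}$ of

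$$\frac12\sum_{k=1}^N(x_k-Gx_{k-1})^TQ^{-1}(x_k-Gx_{k-1})+\sqrt2\sum_{k=1}^N\sum_{j}\|R_j^{-1/2}(z_{j,k}-H_jx_k)\|_1 .\tag{4}$$

These matrices need not be the true covariances.

*Theorem 2.2:* Suppose $(G,H)$ is detectable and $w_k,v_k$ have moments of all orders.

(i) If the spectral radius of $G$ is at most one and every $p_j<1/2$, then for every $r>0$,

$$\sup_{N}\ \sup_{k\le N}\ \sup_o\ \mathbf E|\hat x_{k|N}-x_k|^r<\infty .$$

(ii) If the spectral radius exceeds one, then for all large $N$ there are outlier values for which $\mathbf P(|\hat x_{N|N}-x_N|\ge N^2/2)\ge c$.

When the spectral radius is at most one, $\Lambda<1$ says exactly that the system is detectable from the sensors with $p_j<1/2$. Under Gaussian noise, the ℓ₁-Laplace smoother applied to those sensors is therefore stable whenever any filter is.

Throughout the proofs we use the signs and weights

$$\sigma_{j,k}=1-2\chi_{j,k},\qquad \gamma_j=\max\{0,\log[(1-p_j)/p_j]\}.$$

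A direct calculation gives

$$\mathbf E\,e^{-\theta\gamma_j\sigma_{j,k}}=q_\theta(p_j)=q_{1-\theta}(p_j)\in(0,1].\tag{5}$$

## III. Necessity of the Condition

Let $\omega$ collect the process noise variables and the indicators up to time $N$, and let $P$ be its law. Two realizations $\omega,\omega'$ are *confusable* if $H_jx_k=H_jx_k'$ at every slot where $\chi_{j,k}=\chi'_{j,k}=0$.

*Lemma 3.1:* Let $\pi$ be a finite measure on confusable pairs, both of whose marginals are at most $C_0P$. Every estimator of $x_m$ based on the data up to time $N$ satisfies

$$\sup_o\mathbf E|\hat x_m-x_m|^r\ge\frac{1}{2^{r+1}C_0}\int|x_m-x_m'|^r\,d\pi .$$

*Proof:* Given a confusable pair and an independent draw of $v$, put $z_{j,k}=H_jx_k+v_{j,k}$ if $\chi_{j,k}=0$, and $z_{j,k}=H_jx_k'+v_{j,k}$ otherwise. Suitable outlier values produce these same data from either realization.

Let $\pi^{(1)}$ be the first marginal. One outlier strategy acts with probability $C_0^{-1}(d\pi^{(1)}/dP)(\omega)$. When it acts, it draws $\omega'$ from $\pi(\cdot\,|\,\omega)$ and produces the data above. A second strategy exchanges the roles of the two realizations. The sum of their risks is at least

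$$C_0^{-1}\int\mathbf E_v\left[|\hat x_m-x_m|^r+|\hat x_m-x_m'|^r\right]d\pi .$$

The integrand is at least $2^{-r}|x_m-x_m'|^r$. ∎

*Proof of Theorem 2.1(ii):* We may assume every $p_j\le1/2$, because outliers can be set to zero at random. Choose a mode $\xi$ attaining (2), and write $\lambda=\lambda(\xi)$ and $\nu_j=\nu_j(\xi)$. Scale $\xi$ so that $f=\operatorname{Re}\xi\ne0$.

On the real span of $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$, the map $\lambda^{-L}G^L$ is similar to an orthogonal map. Hence

$$c\lambda^k\le|G^kf|\le C\lambda^k.\tag{6}$$

The condition $H_jG^k\xi=0$ is $L$-periodic in $k$ and implies $H_jG^kf=0$.

Let $g_k$ be i.i.d. nonsingular Gaussian vectors. If $\theta=1/2$, set $w_k=g_k$. If $\theta>1/2$, set $w_k=g_k+\zeta_kf$, where the $\zeta_k$ are independent and symmetric, with $\mathbf P(|\zeta_k|>s)=s^{-\alpha}$ for $s\ge1$. We apply Lemma 3.1 with $m=N-\ell$ in three cases.

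*Case 1: $\gamma_j=0$ whenever $\nu_j>0$.* Obtain $\chi'$ by complementing $\chi$ at the slots where $H_jG^{k-1}\xi\neq0$. This preserves its law. Set

$$g_k'=g_k+N^{-1/2}\lambda^{-N}G^{k-1}f .$$

By (6), the total squared shift is bounded. The minimum of the Gaussian densities at $g$ and $g'$ therefore has integral at least $c$. Use this minimum as the density of $g$ under $\pi$, and give the remaining variables their own laws.

Both marginals are at most $P$. The pairs are confusable because $x_k'-x_k=kN^{-1/2}\lambda^{-N}G^{k-1}f$. At time $N-\ell$ this difference has norm at least $c\sqrt N$, so the risk is unbounded.

For the other two cases, some $j$ has $\gamma_j\nu_j>0$. For $1\le t\le N/L$, put $k_t=N-tL+1$ and

$$S_t=\sum\left\{\gamma_j\sigma_{j,k}:\ k_t\le k\le N,\ H_jG^{k-k_t}\xi\ne0\right\},\qquad S_0=0 .$$

By periodicity, $S_t$ is a random walk with bounded, nonconstant i.i.d. increments of positive mean. By (5),

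$$\mathbf Ee^{-\theta S_t}=\phi^t,\qquad \phi=\prod_jq_\theta(p_j)^{L\nu_j},\qquad \lambda^{rL}\phi\ge1.\tag{7}$$

Let $\tilde{\mathbf P}$ be the tilted law with density $\phi^{-t}e^{-\theta S_t}$ on the first $t$ increments. Under it the increments remain i.i.d. Their mean is zero if $\theta=1/2$ and negative if $\theta>1/2$.

Let $\chi^t$ be $\chi$ complemented at the slots that appear in $S_t$. Then

$$P(\chi^t)=e^{-S_t(\chi)}P(\chi),\qquad S_t(\chi^t)=-S_t(\chi).\tag{8}$$

Replacing $\chi$ by $\chi^t$ and adding any multiple of $f$ to $w_{k_t}$ gives a confusable pair. All indices of the walk below are restricted to $[0,N/L]$, and we use only $t>\ell/L$.

*Case 2: $\theta=1/2$.* By the Berry–Esseen theorem, there is a constant $h$ such that $\tilde{\mathbf P}(|S_t|\le h)\ge c/\sqrt t$ for all large $t$. Therefore $\mathbf P(|S_t|\le h)\ge c\phi^t/\sqrt t$. Define

$$A_t=\{|S_t|\le h,\ \ S_{t+u}-S_t>2h\text{ for all }u\ge u_0\}.$$

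The drift is positive, so a fixed large integer $u_0$ gives $\mathbf P(A_t)\ge c\phi^t/\sqrt t$. These events are disjoint as $t$ runs over the multiples of $u_0$. Each $A_t$ is invariant under $\chi\mapsto\chi^t$.

To form $\pi_t$, restrict $\chi$ to $A_t$, set $\chi'=\chi^t$, and add $f$ to $g_{k_t}$. Use the minimum of the two Gaussian densities as in Case 1. By (8) and disjointness, both marginals of $\sum_t\pi_t$ are at most $e^hP$. By (6), (7), and Lemma 3.1, the risk is at least $c\sum_t t^{-1/2}$. This tends to infinity with $N$.

*Case 3: $\theta=r/\alpha>1/2$.* Let $-2d<0$ be the mean increment under $\tilde{\mathbf P}$. Define

$$A_t=\{S_t-S_u\le-d(t-u)\text{ for }u<t,\ \ S_u\ge S_t\text{ for }u>t\}.$$

On $A_t$ the walk first attains its minimum at $t$, so these events are disjoint. A walk with nonzero drift stays forever on the side of its drift with positive probability. Apply this to the reversed first $t$ increments, each increased by $d$, under $\tilde{\mathbf P}$. Apply it also to the later increments under $\mathbf P$. We obtain

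$$\mathbf E[e^{-\theta S_t};A_t]\ge c\phi^t.\tag{9}$$

The event $B_t=\{|\zeta_{k_u}|\le2e^{du/\alpha}\text{ for all }u>t\}$ is independent of $\chi$ and $\zeta_{k_t}$. Its probability is at least $\prod_{u\ge1}(1-2^{-\alpha}e^{-du})>0$.

To form $\pi_t$, restrict $\omega$ to $A_t\cap B_t$, set $\chi'=\chi^t$, and multiply $\zeta_{k_t}$ by $s=2e^{-S_t(\chi)/\alpha}$. Note that $s\ge2e^{dt/\alpha}$. The law of $s\zeta$ has density $s^\alpha1\{|\zeta|>s\}$ with respect to the law of $\zeta$. By (8), the second marginal of $\pi_t$ is thus at most $2^\alpha P$. It is carried by

$$B_t\cap\{|\zeta_{k_t}|>2e^{dt/\alpha}\},$$

and these events are disjoint. Both marginals of $\sum_t\pi_t$ are consequently at most $2^\alpha P$.

Under $\pi_t$ we have $|x_{N-\ell}-x'_{N-\ell}|\ge ce^{-S_t/\alpha}\lambda^{tL}$. By (7) and (9), each $t$ contributes at least $c$ to the integral in Lemma 3.1. The risk therefore grows at least linearly in $N$. ∎

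*Remark 3.1 (Nonadaptive Outliers):* If $\Lambda(r,1/2)>1$, one value of $t$ close to $N/L$ suffices in Case 2. The two strategies can then always use the deterministic offsets $\pm H_jG^{k-k_t}f$ for $k\ge k_t$. The offsets in Case 1 are also deterministic. Thus, with Gaussian process noise, the location of the threshold does not depend on the outliers knowing the state or the future.

## IV. A Clipped ℓ₁ Fit on One Block

We now assume $\Lambda(r,\theta)<1$. The state is estimated one spectral component at a time. Fix a number $\lambda\ge1$ that is the modulus of an eigenvalue of $G$. Let $\Pi$ be the real spectral projection for all eigenvalues of that modulus.

By continuity, we can choose $\theta_1\in(\theta,1)$, $r_1\in(r,\alpha\theta_1)$, and $\lambda_1>\lambda$ such that

$$\lambda_1^{r_1}\max_{\xi:\,\lambda(\xi)=\lambda}\ \prod_jq_{\theta_1}(p_j)^{\nu_j(\xi)}<1.\tag{10}$$

For a block length $B$ divisible by $L$, define

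$$D(\delta)=\{(j,i):\ 0\le i<B,\ \|H_jG^i\delta\|_1>1\}.$$

The next lemma shows that other spectral components cannot hide a large error in $\Pi x$. It uses Szemerédi's theorem [18]: for fixed $n$, a subset of $\{1,\ldots,T\}$ containing no $n$-term arithmetic progression has $o(T)$ elements.

*Lemma 4.1:* For every $\epsilon>0$ and all sufficiently large $B$, there is a $K_0>0$ with the following property. For each set $D$ in

$$\mathcal D=\{D(\delta):|\Pi\delta|\ge K_0\},$$

there is a mode $\xi$ with $\lambda(\xi)=\lambda$ such that $D$ contains at least $(\nu_j(\xi)-\epsilon)B$ slots of sensor $j$, for every $j$. Moreover, $\#\mathcal D\le(CB)^n$ with $C$ independent of $B$.

*Proof:* Consider a set $D$ of slots such that $\Pi x=0$ whenever $H_jG^ix=0$ for all $(j,i)\notin D$. Then $\Pi x$ is a linear function of those outputs, so $|\Pi\delta|$ is bounded on $\{\delta:D(\delta)=D\}$. Choose $K_0$ larger than these finitely many bounds. For every $D\in\mathcal D$ there is now a vector $x$ with $\Pi x\ne0$ whose outputs vanish outside $D$.

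Decompose $x$ into generalized eigenspaces of $G^L$. Choose a nonzero component $x_\mu$ with $|\mu|=\lambda^L$. Let $m$ be the largest integer for which $\xi=(G^L-\mu I)^mx_\mu\ne0$. This vector is a mode.

Fix $j$ and $0\le i<L$. Suppose $t\mapsto H_jG^{i+Lt}x$ vanishes on an $n$-term progression with first term $t_0$ and difference $u$. By the Cayley–Hamilton theorem, $H_jG^i$ annihilates $P(G^{Lu})G^{Lt_0}x$ for every polynomial $P$.

By the choice of $L$, distinct eigenvalues of $G^L$ have distinct $u$th powers. The projection $x\mapsto x_\mu$ is therefore a polynomial in $G^{Lu}$. It follows that $H_jG^i$ annihilates

$$(G^{Lu}-\mu^uI)^mG^{Lt_0}x_\mu=\mu^{t_0}(u\mu^{u-1})^m\xi .$$

Thus, if $H_jG^i\xi\ne0$, the zeros of this sequence contain no $n$-term progression. For large $B$, at most $\epsilon B/L$ of them lie in $[0,B/L)$. Summing over $i$ proves the first assertion.

Finally, an ℓ₁ norm is a maximum of finitely many linear forms. Hence $D(\delta)$ is determined by the signs of at most $CB$ affine functions on $\mathbf R^n$. These have at most $(CB)^n$ sign patterns. ∎

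Block $b\ge1$ consists of the $B$ times starting at $n_b=(b-1)B+1$. Put $X_b=\Pi x_{n_b}$. For a clipping level $K$, define

$$F_b(x)=\sum_j\sum_{i=0}^{B-1}\gamma_j\,\rho(z_{j,n_b+i}-H_jG^ix),\qquad \rho(u)=\min\{1,\|u\|_1/K\}.$$

Let $x^*$ minimize $F_b$, and put $K_1=2KK_0$. The block reports an estimate and a reliability:

$$y_b=\Pi x^*,\qquad m_b=\min\{F_b(x):|\Pi x-y_b|\ge K_1\}-F_b(x^*)\ge0.\tag{11}$$

By enumerating the clipped terms, both minima reduce to a fixed number of linear programs of fixed size. They are therefore attained and cost $O(1)$ operations. Ties, here and below, are broken by a fixed rule. Call block $b$ *accurate* if $|y_b-X_b|<K_1$.

*Lemma 4.2:* We can choose $B$ and $K$ so that the following hold with $a=\lambda_1^B$. On the range of $\Pi$, $|G^Bx|\le a|x|$. There are random variables $\Gamma_b\ge-C$ such that

$$\Gamma_b\le\begin{cases}m_b&\text{if block }b\text{ is accurate},\\-m_b&\text{otherwise},\end{cases}\tag{12}$$

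$$\mathbf Ee^{-\beta\Gamma_b}\le a^{-r_1}\qquad\text{for }\beta\in\{\theta_1,1-\theta_1\}.\tag{13}$$

The variable $\Gamma_b$ depends only on $\chi$ and $v$ within block $b$, and on $w_k$ for $n_b<k<n_{b+1}$.

*Proof:* Write $\bar x=x_{n_b}$. In the absence of outliers, the residuals at $\bar x$ would be

$$\eta_{j,i}=v_{j,n_b+i}+H_j(x_{n_b+i}-G^i\bar x).$$

Call the block *quiet* if $\sum_{j,i}\gamma_j\|\eta_{j,i}\|_1\le K/2$. For a quiet block, define

$$\Gamma_b=\min_{D\in\mathcal D}\sum_{(j,i)\in D}\gamma_j\sigma_{j,n_b+i}-1 .$$

For any other block, put $\Gamma_b=-B\sum_j\gamma_j-1$. In that case (12) holds because $0\le m_b\le B\sum_j\gamma_j$.

Suppose the block is quiet, and let $|\Pi\delta|\ge KK_0$. The function $\rho$ is even and subadditive. Moving from $\bar x$ to $\bar x+\delta$ therefore changes the loss at a corrupted slot by at least $-\rho(H_jG^i\delta)$. It changes the loss at a clean slot by at least $\rho(H_jG^i\delta)-2\rho(\eta_{j,i})$. Using $\rho(u)=\int_0^11\{\|u\|_1>sK\}\,ds$, we obtain

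$$F_b(\bar x+\delta)-F_b(\bar x)\ge\int_0^1\sum_{(j,i)\in D(\delta/(sK))}\gamma_j\sigma_{j,n_b+i}\,ds-1\ge\Gamma_b.\tag{14}$$

If the block is inaccurate, $\bar x$ is feasible in (11). Then (14) gives $m_b\le F_b(\bar x)-F_b(x^*)\le-\Gamma_b$.

If the block is accurate, only the case $\Gamma_b>0$ needs proof. In that case (14) forces $|y_b-X_b|<KK_0$. Every $x$ feasible in (11) then has $|\Pi(x-\bar x)|\ge KK_0$. Hence $F_b(x)\ge F_b(\bar x)+\Gamma_b\ge F_b(x^*)+\Gamma_b$, which proves (12).

By (5) and Lemma 4.1, for either value of $\beta$,

$$\mathbf Ee^{-\beta\Gamma_b}\le e(CB)^n\max_{\xi:\,\lambda(\xi)=\lambda}\prod_jq_{\theta_1}(p_j)^{(\nu_j(\xi)-\epsilon)B}+e^{1+B\sum_j\gamma_j}\,\mathbf P(\text{not quiet}).$$

By (10), a small $\epsilon$ and then a large $B$ make the first term at most $a^{-r_1}/2$. A large $B$ also gives the bound on $G^B$. With $B$ fixed, the second term tends to zero as $K\to\infty$, uniformly over the laws in (3). This proves (13). ∎

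## V. A Filter That Attains the Limit

Set $x_k=w_k=0$ for $k\le0$. For $b\le0$, introduce accurate fictitious blocks with $y_b=X_b=0$. Give them a constant value $m_b=\Gamma_b$ large enough for (13).

With $A=G^B$, we have $X_{b+1}=AX_b+W_{b+1}$, where $W_{b+1}$ is a fixed linear function of the $w_k$ with $n_b<k\le n_{b+1}$. The pairs $(\Gamma_b,W_{b+1})$ are independent across $b$. Put

$$\alpha_1=r_1/\theta_1<\alpha,\qquad \kappa=\alpha_1\log a .$$

Then $a^{-r_1}=e^{-\theta_1\kappa}$, and $\mathbf P(|W_b|>s)\le Cs^{-\alpha_1}$ for $s\ge1$.

*Algorithm 5.1 (Estimate of $X_b$ From a Window of $T$ Blocks):* Compute $Y_t=A^ty_{b-t}$ for the ages $t=0,\ldots,T-1$. Then treat each coordinate separately as follows.

1) (Group) Sort the $T$ values of this coordinate. Cut the list at gaps larger than $\Delta=(T+2K_1)a^T$. Let $l_t$ label the group containing age $t$.

2) (Fit) Find a sequence of group labels $f_0,\ldots,f_{T-1}$ that maximizes

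$$\sum_{t=0}^{T-1}m_{b-t}1\{f_t=l_t\}-\sum_{t=1}^{T-1}\kappa(T-t)1\{f_t\ne f_{t-1}\}.\tag{15}$$

3) (Report) Return any value in group $f_0$.

*Lemma 5.1:* Algorithm 5.1 takes $O(T\log(2T))$ operations. Its error is at most $CT^2a^T$ outside an event of probability at most $CTa^{-r_1T}$. This event does not depend on the outlier values.

*Proof:* Sorting takes $O(T\log(2T))$ operations. To find $f_0$, use dynamic programming from the oldest age to the newest, keeping the best score for each label. A transition raises all scores to at least the current maximum minus the switching cost, and then increases one score. Storing the common lower bound and the maximum makes this an $O(1)$ update.

Put $U_t=A^tX_{b-t}$. Say that a *jump* occurs at age $t\in\{1,\ldots,T-1\}$ if $|W_{b-t+1}|>a^{T-t}$. This has probability at most $Ce^{-\kappa(T-t)}$. Without a jump, $|U_{t-1}-U_t|\le a^T$. At an accurate age, $|Y_t-U_t|\le K_1a^T$.

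Split the ages into segments by cutting between $t-1$ and $t$ at every jump $t$. Accurate ages in one segment have values within $\Delta$ of each other, so they share a label. Let $f_t^*$ equal that label throughout the segment. If the segment has no accurate age, use an extra dummy label.

Allowing the dummy does not increase the maximum of (15), since it can be replaced everywhere by one real label without lowering the score. If $f_0=f_0^*$, the reported group contains an accurate age of the newest segment. The error is then at most $(T+1)\Delta\le CT^2a^T$.

Suppose $f_0\ne f_0^*$. Let $\tau$ be the least age at which the two sequences agree, with $\tau=T$ if there is none. Define

$$I_t=\kappa(T-t)1\{\text{jump at }t\},\quad I_0=I_T=0,\qquad V_\tau=\sum_{t<\tau}(I_t-\Gamma_{b-t}).$$

Compare $f$ with the sequence that equals $f^*$ before age $\tau$ and $f$ from age $\tau$ on. By (12), this replacement increases the first sum in (15) by at least $\sum_{t<\tau}\Gamma_{b-t}$. Its switching costs through age $\tau$ total at most $\sum_{t\le\tau}I_t$.

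Since $f$ is optimal, $V_\tau+I_\tau$ is at least the switching cost of $f$ through age $\tau$. If $\tau<T$ and there is no jump at $\tau$, then $f$ must switch there. Thus one of the following holds:

- $V_\tau\ge\kappa(T-\tau)$;
- there is a jump at $\tau$, and $V_\tau\ge-\kappa(T-\tau)$.

We bound these events for each deterministic $\tau$. By independence, (13), and $\Gamma_b\ge-C$, for $\beta\in\{\theta_1,1-\theta_1\}$,

$$\mathbf Ee^{\beta V_\tau}\le\prod_{t<\tau}\left(e^{-\theta_1\kappa}+Ce^{-(1-\beta)\kappa(T-t)}\right)\le Ce^{-\theta_1\kappa\tau}.$$

The last inequality holds because the second terms in the factors have a bounded sum.

Markov's inequality with $\beta=\theta_1$ bounds the probability of the first event by $Ce^{-\theta_1\kappa T}$. In the second event, the jump is independent of $V_\tau$. Taking $\beta=1-\theta_1$ bounds its probability by

$$Ce^{-\kappa(T-\tau)}\,e^{(1-\theta_1)\kappa(T-\tau)}\,e^{-\theta_1\kappa\tau}=Ce^{-\theta_1\kappa T}.$$

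Sum over $\tau\le T$. The same events serve for every coordinate. ∎

It remains to select the window length. Choose $\epsilon\in(0,1)$ with $r(1+\epsilon)^2<r_1$. Set

$$T_1=1,\qquad T_{i+1}=\lceil(1+\epsilon)T_i\rceil,\qquad s_i=C_1T_i^2a^{(1+\epsilon)T_i},$$

where $C_1$ is a sufficiently large constant.

*Algorithm 5.2 (Estimate of $\Pi x_N$):* Let $b=\lfloor N/B\rfloor$.

1) (Long windows) If $(1-\theta_1)T_i\ge b+1$, put $Z_i=0$.

2) (Other windows) Let $b_i$ be the largest multiple of $\lceil\epsilon T_i\rceil$ not exceeding $b$. Take the output of Algorithm 5.1 for block $b_i$ and length $T_i$. Multiply it by $G^{N-n_{b_i}}\Pi$ to obtain $Z_i$.

3) (Select) Return $Z_{i^*}$, where $i^*$ is the least $i$ such that $|Z_{u+1}-Z_u|\le2s_{u+1}$ for all $u\ge i$.

*Proof of Theorem 2.1(i):* We first show that

$$\mathbf P(|Z_i-\Pi x_N|>s_i)\le CT_ia^{-r_1T_i}.\tag{16}$$

Write $T=T_i$, and note that $|G^k\Pi x|\le Ca^{k/B}|x|$ for $k\ge0$.

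In Step 1 we have $N\le(1-\theta_1)TB$. Outside an event of probability $CTa^{-\alpha_1\theta_1T}=CTa^{-r_1T}$, every $w_k$ with $k\le N$ has norm at most $a^{\theta_1T}$. Then $|\Pi x_N|\le CTa^T\le s_i$.

In Step 2 the prediction spans at most $(\epsilon T+2)B$ time steps. Outside an event of probability $CTa^{-\alpha_1T}$, every process noise vector in this span has norm at most $a^T$. Combining this with Lemma 5.1 proves (16).

Let $I$ be the largest $i$ for which $|Z_i-\Pi x_N|>s_i$, or zero if there is none. By (16), it is finite almost surely. The selection rule gives $i^*\le I+1$, and hence

$$|Z_{i^*}-\Pi x_N|\le s_{I+1}+2\sum_{u\le I+1}s_u\le Cs_{I+1}.$$

Therefore

$$\mathbf E|Z_{i^*}-\Pi x_N|^r\le Cs_1^r+C\sum_{i\ge1}s_{i+1}^rT_ia^{-r_1T_i}<\infty,$$

by the choice of $\epsilon$.

Add the estimates for the finitely many moduli $\lambda\ge1$. Estimate the component with eigenvalues inside the unit circle by zero. That component is a geometrically weighted sum of the $w_k$, so its $r$th moment is bounded because $r<\alpha$. The resulting filter is $r$-stable.

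Up to time $N$, only $O(\log N)$ window lengths enter Step 2, and each is $O(N)$. A window of length $T$ is recomputed $O(1+N/T)$ times, for a total cost of $O(N\log N)$. Between recomputations, its prediction is updated by one multiplication by $G$. Selection costs $O(\log N)$ per time point, and the block fits cost $O(N)$ in total. This gives the operation count. ∎

## VI. Stability of the ℓ₁-Laplace Smoother

Absorb the factors $\sqrt2R_j^{-1/2}$ into the measurements. Detectability gives

$$|x|\le C\sum_{i=0}^{n-1}\|HG^ix\|_1\tag{17}$$

on the spectral subspace for the eigenvalues of modulus at least one. Let $\mathcal X$ be the spectral subspace for the unit circle, and put $|x|_B=\sum_{i=0}^{B-1}|G^ix|$. In this section $B$ varies, and the constants do not depend on it.

*Lemma 6.1:* Suppose $(G,H)$ is detectable and every $p_j<1/2$. There is a $c_0>0$ such that, for each $k$, with probability at least $1-Ce^{-cB}$,

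$$\sum_j\sum_{i=0}^{B-1}\sigma_{j,k+i}\|H_jG^ix\|_1\ge c_0|x|_B\qquad\text{for all }x\in\mathcal X.\tag{18}$$

*Proof:* We may assume $B$ is large. For every integer $u\ge1$, the eigenvalues of $G^{\pm u}$ on $\mathcal X$ have modulus one. The Cayley–Hamilton theorem therefore gives

$$|G^ix|\le2^n\sum_{m=1}^n|G^{i\pm mu}x| .$$

For $0\le i<B$, choose the sign pointing toward the longer side of the block, and average over $1\le u\le(B-1)/(2n)$. This yields the Turán-type inequality

$$\max_{0\le i<B}|G^ix|\le(C/B)|x|_B.\tag{19}$$

By (17), (19), and $\mathbf E\sigma_{j,k}=1-2p_j>0$, the left side of (18) has mean at least $3c_0|x|_B$ for some $c_0>0$. By (19) and Hoeffding's inequality, for fixed $x$ it is at least $2c_0|x|_B$ with probability at least $1-e^{-cB}$.

As a function of $x$, the left side is $C$-Lipschitz in the norm $|\cdot|_B$. The unit sphere of this norm has a $c_0/C$-net whose size is bounded independently of $B$. A union bound over the net completes the proof. ∎

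The next proof uses an energy growth argument of Saint-Venant type, familiar from elliptic equations.

*Proof of Theorem 2.2(i):* Put $\delta_k=\hat x_{k|N}-x_k$ and $d_k=\delta_k-G\delta_{k-1}$ for $1\le k\le N$. Set both to zero for other $k$. Extend the signs $\sigma_{j,k}$ independently to $k\le0$.

Put $\psi_k=Q^{-1}(d_k+w_k)$ and $\psi_{N+1}=0$. The optimality conditions for (4) are

$$\psi_k-G^T\psi_{k+1}=\sum_jH_j^Tu_{j,k},$$

where $u_{j,k}$ is a subgradient of the ℓ₁ norm at the fitted residual. At a clean slot that residual is $v_{j,k}-H_j\delta_k$. At every slot $|u_{j,k}|\le1$. Consequently,

$$u_{j,k}^TH_j\delta_k\le-\sigma_{j,k}\|H_j\delta_k\|_1+2\|v_{j,k}\|_1 .$$

Fix $k_0\in\{1,\ldots,N\}$. For $t\ge1$, let $k_-=k_0-t-1$, $k_+=\min\{k_0+t,N\}$, and $\mathcal I=(k_-,k_+]$. Multiply the optimality conditions by $\delta_k$ and sum over $\mathcal I$. This gives

$$\sum_{\mathcal I}\psi_k^Td_k+\sum_{\mathcal I}\sum_j\sigma_{j,k}\|H_j\delta_k\|_1\le2\sum_{\mathcal I}\|v_k\|_1+\psi_{k_++1}^TG\delta_{k_+}-\psi_{k_-+1}^TG\delta_{k_-},\tag{20}$$

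where terms at nonpositive times are zero.

Partition $\mathcal I$ into intervals with lengths between $B$ and $2B$, where $B=\lceil t^{1/(2n)}\rceil$. Call $t$ *regular* if (18) holds on each of these intervals and

$$\sum_{|k-k_0|\le t+1}(|w_k|^3+|v_k|)\le t^2 .$$

By Lemma 6.1 and Markov's inequality, the probability that $t$ is not regular decays faster than every power of $t$. Hence all $t>t_0$ are regular, where the random integer $t_0\ge1$ has moments of all orders bounded uniformly in $k_0$ and $N$. It does not depend on the outlier values.

Let $t$ be regular. On each interval of the partition, compare the $\mathcal X$-component of $\delta_k$ with the noise-free trajectory having the same initial value. Powers of $G$ grow at most like $i^{n-1}$, so the differences sum to at most $CB^n\sum|d_k|$ over that interval. The norms of the stable component of $\delta_k$ sum over $\mathcal I$ to at most $C(|\delta_{k_-}|+\sum_{\mathcal I}|d_k|)$. Thus (18) gives

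$$\sum_{\mathcal I}\sum_j\sigma_{j,k}\|H_j\delta_k\|_1\ge c_0\sum_{\mathcal I}|\delta_k|-CB^n\sum_{\mathcal I}|d_k|-C|\delta_{k_-}|.\tag{21}$$

Define

$$\mathcal E(t)=\sum_{|k-k_0|\le t}(|d_k|^2+|\delta_k|),\qquad \Delta(t)=\mathcal E(t+1)-\mathcal E(t-1).$$

By Young's inequality, the boundary terms in (20) and (21) are at most $C(t^2+\Delta(t)^{3/2})$. We also have $\psi_k^Td_k\ge c|d_k|^2-C|w_k|^2$. The term $CB^n\sum|d_k|$ can be absorbed into half of $c\sum|d_k|^2$ at a cost of $CB^{2n}t\le Ct^2$. Combining (20) and (21) yields a constant $C_2$ such that

$$\mathcal E(t)\le C_2\left(t^2+\Delta(t)^{3/2}\right)\qquad(t>t_0).\tag{22}$$

Choose $c_1>0$ so small that $(c_1/(2C_2))^{2/3}\ge26c_1$. Increase $t_0$ by a constant so that $c_1t^3\ge2C_2(t+1)^2$ for $t\ge t_0$. If $\mathcal E(t)\ge c_1t^3$ for some $t\ge t_0$, then (22) at $t+1$ gives

$$\mathcal E(t+2)\ge c_1t^3+\left(\frac{c_1t^3}{2C_2}\right)^{2/3}\ge c_1(t^3+26t^2)\ge c_1(t+2)^3 .$$

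By induction, $\mathcal E$ would be unbounded. This is impossible, since it is constant for $t\ge N$. Hence $|\delta_{k_0}|\le\mathcal E(t_0)<c_1t_0^3$, which proves the moment bounds. ∎

*Proof of Theorem 2.2(ii):* Choose a real unit vector $f$ in the spectral subspace for the eigenvalues outside the unit circle. Put $f_k=G^{k-N}f$, taking inverses within that subspace. These vectors decay geometrically in $N-k$. Given $\epsilon\in(0,1)$, fix $T\ge n$ with $\sum_{k\le N-T}\|Hf_k\|_1\le\epsilon$.

With probability bounded below independently of $N$, all slots at the last $T$ times are corrupted and $\sum_{k\le N}(|w_k|^2+|v_k|)\le CN$. Work on this event. Take $o_{j,k}=N^2H_jf_k$ at the last $T$ times, and zero earlier.

The trial sequence $x_k+N^2f_k$ has objective value at most $\epsilon N^2+CN$. The minimizer therefore satisfies

$$\max_k|d_k|\le CN,\qquad \sum_{k=N-n+1}^N\|H(\delta_k-N^2f_k)\|_1\le\epsilon N^2+CN .$$

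The stable component of $\delta_k$ is $O(N)$. Applying (17) to the remaining component over the last $n$ times gives $|\delta_N-N^2f|\le C(\epsilon N^2+N)$, with $C$ independent of $\epsilon$. Choose $\epsilon$ small and then $N$ large. ∎

## VII. Examples

### A. Comparison With Packet Loss

Consider one sensor and $r=2$. For a detectable system with nonsingular Gaussian noise and spectral radius greater than one, the critical loss probability of [13] is, in our notation,

$$q_c=\min_\xi\lambda(\xi)^{-2/\nu_1(\xi)} .$$

Theorem 2.1 says that outliers can be tolerated exactly when $q_\theta(p)<q_c$. Table I evaluates this condition for scalar systems.

**TABLE I. Critical probabilities for mean square stability**

| $G$ | Packet loss | Outliers, $\alpha\ge4$ | Outliers, $\alpha=3$ | Outliers, $\alpha=2.5$ |
|---|---|---|---|---|
| 1.25 | 0.64 | 0.116 | 0.100 | 0.058 |
| 2 | 0.25 | 0.016 | 0.0090 | 0.00091 |

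For fixed $p>0$, $q_\theta(p)\to1$ as $\theta\to1$. Hence, for every exponentially unstable system and every positive outlier probability, some process noise of finite variance rules out all mean square stable filters. With known packet losses, the error covariance of the Kalman filter depends only on the noise covariances, so this effect does not occur.

### B. The Integrated Random Walk

The linear experiment in [1] uses the model

$$G=\begin{bmatrix}1&0\\ \Delta t&1\end{bmatrix},\qquad H=\begin{bmatrix}0&1\end{bmatrix}.$$

This pair is observable and has spectral radius one. Suppose the state follows this model with Gaussian noise. By Theorem 2.2, the ℓ₁-Laplace smoother has bounded error moments for every $p<1/2$, regardless of the outlier values and the record length. By Theorem 2.1, no filter or fixed-lag smoother has this property for $p\ge1/2$.

## VIII. Conclusion

Condition (2) determines when a linear time-invariant system can be estimated with bounded error moments under independently timed, arbitrary outliers. It depends only on the growth rates of the modes, how often each sensor sees them, the outlier probabilities, and the tail exponent of the process noise. Under Gaussian noise, the ℓ₁-Laplace smoother reaches this limit when no mode grows exponentially. Clipped ℓ₁ fits combined over several time scales reach it in general.

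The constants in our filter are large, partly because of Szemerédi's theorem, and we make no claim of practical efficiency. Finding a practical filter near the threshold remains open, as do the thresholds for bursts of outliers and for nonlinear or time-varying models.
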